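# How Often Must Agents Observe One Another? The Group Lasso Norm as the Sensing Cost of Approximate Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback Nash equilibrium has every agent track every other agent at all times. We ask how many observations of other agents, or *looks*, are needed if each player may have regret $\varepsilon$ against deviations that see everything for free. We consider finite-horizon linear-quadratic (LQ) stochastic differential games whose coupled Riccati equations are solvable and whose controls and dynamic couplings enter through noisy channels. For affine strategies with arbitrary memory and preset look times, player $i$ needs $(\Gamma_i^2+o(1))/(4\varepsilon)$ looks as $\varepsilon\to0$, and one profile attains this number for all players. The constant $\Gamma_i$ is the time integral of a weighted group Lasso norm of the Nash gain. If a look costs $\lambda^2$, the same construction is an $o(\lambda)$-equilibrium against nonlinear and adaptive deviations, and limited sensing costs player $i$ the penalty $\lambda\Gamma_i+o(\lambda)$. Nonlinear profiles with a fixed linear growth bound still need order $1/\varepsilon$ looks if the coupling lasts until the final time. They can, however, improve the constant by an unbounded factor. In a leader–follower game of horizon $T$, they reduce it from $T^2/4$ to $O(T\log T)$.

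## I. Introduction

Feedback strategies in a dynamic game map the joint state to each player's control. Executing them takes sensing or communication, and both are limited in multi-robot systems. Liu et al. [1] address this by penalizing the norms of the blocks $P^i_t[j]$ that carry agent $j$'s state to agent $i$'s control. They assess the outcome by counting the nonzero blocks over time. In that work the group Lasso penalty is a convex surrogate for the count, and its weight $\lambda$ is a tuning parameter.

We ask for the smallest count that any approximate equilibrium can have. Each nonzero block at each stage is one look by one agent at another. We let players remember what they have seen, add process noise so that old looks lose value, and work in continuous time so that the answer does not depend on a step size.

For a single controller this is a tracking problem. In a game, a player's best response depends on the other players' strategies, which could be designed to make that response cheaper to track. A lower bound has to cover all such designs.

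We prove four results under Assumptions 1 and 2 below. Each is asymptotic for a fixed game.

1. Among affine strategies with preset look times, the least number of looks is the *square of a group Lasso norm of the Nash gain*, divided by $4\varepsilon$. Optimal look frequencies are proportional to the block norms (Theorem 1).
2. When looks are priced, the group Lasso penalty is the leading-order cost of limited sensing, and $\lambda$ is the square root of the price of a look (Theorem 2).
3. The order $1/\varepsilon$ persists for nonlinear, adaptive strategies with a fixed linear growth bound, provided the player stays coupled to the others until the final time (Theorem 3).
4. The constant does not persist. In a two-agent formation game, a leader who watches its follower and reacts nonlinearly removes most of the follower's reason to watch the leader (Theorem 4).

## II. Related Works

### A. Sparse Policies in Control and Games

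Sparse feedback gains have been promoted by regularization in optimal control [2] and by cardinality constraints in games [3]. Liu et al. [1] regularize each step of the coupled Riccati recursion and show that, for small weights, the result stays near a stable Nash solution. Qiu et al. [4], [5] move the group Lasso to the players' state estimators. In [5], measurements that feed larger gain blocks are penalized less. Theorem 1(iii) gives the asymptotically optimal form of this principle for exact looks. A separate literature removes links between distant agents by proving spatial decay [6], [7]. We assume no network structure or weak coupling.

### B. Costly and Intermittent Observation

Two-player LQ games with priced or limited measurements are studied in [8]–[11]. For one decision maker, square-root rules for the timing of updates are classical [12], [13], and sharp asymptotic lower bounds are known for hedging and tracking [14], [15]. Our schedule is such a rule, and Lemma 4 is a bound of this type. The new part is the passage to equilibria. We know of no earlier sharp lower bound on sensing over the approximate equilibria of general-sum $N$-player games.

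That nonlinear strategies can beat linear ones under decentralized information goes back to Witsenhausen [16]. Our example uses two ideas from economics: rewards tied to observed state increments shape incentives [17], and a deviation of second-order private cost can have a first-order effect on others [18].

## III. Preliminaries

**Definition 1.** An $N$-player LQ game has joint state $x=(x^1,\dots,x^N)$, a given initial state $x_0$, dynamics
$$dx_t=\Big(A_tx_t+\sum_jB^j_tu^j_t\Big)dt+\sigma\,dW_t,\tag{1}$$
and costs
$$J^i=\tfrac12\,\mathbb E\Big[\int_0^T\Big((x_t^\top Q^i_t+2q^{i\top}_t)x_t+\sum_j(u^{j\top}_tR^{ij}_t+2r^{ij\top}_t)u^j_t\Big)dt+(x_T^\top\bar Q^i+2\bar q^{i\top})x_T\Big].$$
Here $W$ is a standard Brownian motion, the data are continuous in $t$, the weights are symmetric, and $R^{ii}_t\succ0$.

**Notation.** Superscripts index players, and omitting them denotes stacking. The Euclidean and Frobenius norms are written $|\cdot|$. For processes, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb P\otimes dt)$. For kernels $K(t,s)$, $\|\cdot\|$ is the norm of $L^2(ds\,dt)$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

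**Assumption 1.** The matrix $\sigma=\mathrm{diag}(\sigma^1,\dots,\sigma^N)$ has full column rank. Moreover, $B^j_t=\sigma b^j_t$ and $A_t=A^{\rm d}_t+\sigma a_t$, where $a,b^j,A^{\rm d}$ are continuous and $A^{\rm d}$ is block diagonal.

This holds for all $A$ and $B$ if each $\sigma^j$ is invertible. It also holds for the double integrators of [1] with noisy accelerations. Let $\Psi=\mathrm{diag}(\Psi^1,\dots,\Psi^N)$ be the transition matrix of $A^{\rm d}$. With $b=[b^1\cdots b^N]$ and $y_0=0$, (1) becomes
$$dy_t=(a_tx_t+b_tu_t)\,dt+dW_t,\qquad x_t=\Psi(t,0)x_0+\int_0^t\Psi(t,s)\sigma\,dy_s.\tag{2}$$
The histories of $x^j$ and $y^j$ determine each other.

A *strategy* is a functional of $y$ that is progressively measurable for its natural filtration $\mathcal F_t$. A profile $u$ is *admissible* if (2) has a weak solution with $\|u\|<\infty$. Its law is then unique, and its relative entropy with respect to Wiener measure $\mathbb P^0$ is $\frac12\|ax+bu\|^2$ [19, Ch. 7]. All profiles below, including those produced by deviations, are admissible.

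**Definition 2.** Let $\underline J^i(u)$ be the infimum of $J^i(\tilde u^i,u^{-i})$ over all strategies $\tilde u^i$. The *regret* of player $i$ is $J^i(u)-\underline J^i(u)$. The profile is an *$\varepsilon$-equilibrium* if every regret is at most $\varepsilon$.

Deviations thus have full information, and regret is evaluated from $x_0$. In a sensing strategy, by contrast, a player sees only its own state continuously.

**Definition 3.** A *sensing strategy* of player $i$ is a strategy together with, for each $j\ne i$, times $0=\theta^j_0<\theta^j_1<\cdots$ that reach $T$ after finitely many steps and then stay there. Each $\theta^j_k\in(0,T)$ is a *look* at $j$. The time $\theta^j_{k+1}$, and the player's controls and looks before it, may not depend on $y^j$ after $\theta^j_k$. Formally, let $\mathcal G^j_s$ be generated by $y^j|_{[0,s]}$ and the entire paths $y^l$, $l\neq j$. Then $\theta^j_k$ is a $\mathcal G^j$-stopping time, and the quantities just listed are $\mathcal G^j_{\theta^j_k}$-measurable.

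We write $n^i$ for the total number of looks by player $i$, and $\tau^{ij}_t$ for the last $\theta^j_k\le t$. The definition lets a look reveal the whole past of $x^j$, which strengthens the lower bounds. Our constructions use only the current value.

A profile is *affine* if
$$u_t=k_t+\int_0^tK(t,s)\,dy_s$$
with deterministic, square-integrable $k$ and $K$. In an affine profile we take the look times to be deterministic, so that $K^i[j](t,s)=0$ for $s>\tau^{ij}_t$. This class includes affine feedback from linear filters, as well as linear schemes in which agents signal through their motion.

## IV. Approach

Section IV-A treats affine profiles, Section IV-B priced looks, and Section IV-C nonlinear profiles. All proofs are in the Appendix.

### A. The Sensing Cost of Affine Equilibria

#### 1) The feedback Nash equilibrium

**Assumption 2.** The coupled Riccati equations
$$-\dot Z^i=Q^i+\sum_jP^{j\top}R^{ij}P^j+F^\top Z^i+Z^iF,\qquad Z^i_T=\bar Q^i,$$
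with $P^i=(R^{ii})^{-1}B^{i\top}Z^i$ and $F=A-\sum_jB^jP^j$, have a solution on $[0,T]$.

The game then has a feedback Nash equilibrium $u^{i*}=-P^ix-\alpha^i$ with quadratic value functions $V^i$ [20, Ch. 6]. For any profile, define the *error* $e=u+Px+\alpha$, and put $R^i=\mathrm{diag}(R^{i1},\dots,R^{iN})$.

**Lemma 1.** *Under Assumptions 1 and 2 there are continuous $L^i,l^i$, whose $i$th block rows vanish, such that every profile satisfies*
$$J^i=V^i_0(x_0)+\mathbb E\int_0^Tf^i_t\,dt,\qquad f^i=e^\top(L^ix+l^i)+\tfrac12e^\top R^ie.\tag{3}$$

A player's own error therefore matters at second order, while the others' errors matter at first order.

#### 2) The sensing schedule

Define the weighted block norms and their total by
$$\gamma^{ij}_t=\big|(R^{ii}_t)^{1/2}P^i_t[j]\,\sigma^j\big|,\qquad\Gamma_i(t_0)=\int_{t_0}^T\sum_{j\ne i}\gamma^{ij}_t\,dt,\qquad\Gamma_i=\Gamma_i(0).$$
Given $\lambda_i,\rho>0$, player $i$ looks at $j$ whenever $\int_0^t(\gamma^{ij}_s+\rho)\,ds$ reaches a positive multiple of $2\lambda_i$. It plays
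$$u^i_t=-\alpha^i_t-P^i_t[i]\,x^i_t-\sum_{j\neq i}P^i_t[j]\,\Psi^j(t,\tau^{ij}_t)\,x^j_{\tau^{ij}_t}.\tag{4}$$
The Nash gains are kept without shrinkage, and only the looks are thinned.

#### 3) Optimality of the schedule

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon\to0$.*

*(i) For suitable $\lambda_i$ and $\rho$, the profile (4) is an $\varepsilon$-equilibrium with $n^i\le(\Gamma_i^2+o(1))/(4\varepsilon)$ for all $i$.*

*(ii) Every affine $\varepsilon$-equilibrium has $n^i\ge(\Gamma_i^2-o(1))/(4\varepsilon)$, however much the other players observe. The term $o(1)$ depends only on the game and $\varepsilon$.*

*(iii) Suppose $\Gamma_i>0$ and a family of affine $\varepsilon$-equilibria has $4\varepsilon n^i\to\Gamma_i^2$. Then the fraction of player $i$'s looks that are directed at $j$ during $[t_1,t_2]$ tends to $\Gamma_i^{-1}\int_{t_1}^{t_2}\gamma^{ij}_t\,dt$.*

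Part (ii) assumes no bound on the gains and no closeness to the Riccati solution. We derive closeness from small regret. We then show that affine opponents cannot, to leading order, change how a best response depends on very recent noise.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose $\gamma^{ij}$ is not identically zero on an open interval. For small $\varepsilon$, player $i$ looks at $j$ during that interval in every affine $\varepsilon$-equilibrium.*

### B. Priced Looks

Now let each look cost $\lambda^2$, so that player $i$ minimizes $J^i+\lambda^2\mathbb En^i$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $u$ be the profile (4) with all $\lambda_i=\lambda$, and let $\rho\to0$ slowly enough as $\lambda\to0$. Then*
$$J^i(u)+\lambda^2n^i=\underline J^i(u)+\lambda\Gamma_i+o(\lambda).$$
*Uniformly over all sensing strategies $\tilde u^i$, including nonlinear and adaptive ones,*
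$$J^i(\tilde u^i,u^{-i})+\lambda^2\mathbb E\tilde n^i\ge\underline J^i(u)+\lambda\Gamma_i-o(\lambda).$$
*Hence $u$ is an $o(\lambda)$-equilibrium of the priced game.*

**Remark 1.** If $R^{ii}=I$ and $\sigma=I$, then $\lambda\sum_i\Gamma_i=\int_0^T\lambda\sum_{i\ne j}|P^i_t[j]|\,dt$. This is the penalty of [1], evaluated at the Nash gain and accumulated over time.

### C. Nonlinear Profiles

We now allow all players to be nonlinear, subject to the growth bound
$$|u_t|\le H\Big(1+\sup_{s\le t}|x_s|\Big).\tag{5}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $\Gamma_i(t_0)>0$ for all $t_0<T$. For every $H$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and player $i$ uses a sensing strategy in an $\varepsilon$-equilibrium satisfying (5), then $\mathbb En^i\ge c/\varepsilon$.*

For time-invariant data $P_t$ is analytic, so the hypothesis on $\Gamma_i(t_0)$ reduces to $\Gamma_i>0$. The next section shows that $c$ can be far below $\Gamma_i^2/4$.

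## V. A Leader–Follower Formation Game

### A. Setup

A leader L and a follower F start at the origin of a line, with $dx^i=u^i\,dt+dW^i$. Let $z=x^{\rm L}-x^{\rm F}$. The leader wants to cruise at unit speed, and the follower wants to stay close:
$$J^{\rm L}=\tfrac12\mathbb E\int_0^T(u^{\rm L}-1)^2dt,\qquad J^{\rm F}=\tfrac12\mathbb E\Big[\int_0^T\big((u^{\rm F})^2+z^2\big)dt+(z_T+1)^2\Big].\tag{6}$$
The terminal cost makes the equilibrium stationary. One checks that $u^{{\rm L}*}=1$, $u^{{\rm F}*}=z+1$ and $V^{\rm F}_t=\frac12(z+1)^2+\frac32(T-t)$. Thus $\Gamma_{\rm F}=T$.

### B. Results

**Theorem 4.** *There are absolute constants $C,H$ such that the following holds in the game (6), for each fixed $T\ge2$ and all small $\varepsilon$. In every affine $\varepsilon$-equilibrium the follower makes at least $(1-o(1))T^2/(4\varepsilon)$ looks. There is an $\varepsilon$-equilibrium satisfying (5) in which the two players together make at most $CT\log T/\varepsilon$ looks, at preset times.*

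The construction is as follows. Both players look at the times $t_k=kh$, and the follower plays (4). Let $\xi_k$ be the leader's noise increment on $I_k=[t_k,t_{k+1})$, clipped to $[-h^{1/3},h^{1/3}]$. The leader can compute it from its own path. Let $\Delta_k=x^{\rm F}_{t_{k+1}}-x^{\rm F}_{t_k}-h$. The leader plays
$$u^{\rm L}_t=1+p_t,\qquad p_t=\sum_{k:\,t_{k+1}\le t}\frac{\chi_k\,\xi_k\,\Delta_k}{T-t_{k+1}},\tag{7}$$
where $\chi_k=1$ if $t_{k+1}\le T-1$ and $|p|\le1$ on $[0,t_k]$, and $\chi_k=0$ otherwise.

An informed follower would like to copy the leader's latest displacement. Under (7), doing so makes the leader speed up afterwards, which cancels the marginal benefit. The leader spreads this reaction over the remaining horizon, so it costs the leader little. The saving is strategic: by Theorem 2, a player facing the profile (4) gains nothing at leading order from being nonlinear.

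## VI. Conclusion

Under Assumptions 1 and 2, the weighted group Lasso norm of the Nash gain determines the asymptotic sensing cost of affine approximate equilibria. With nonlinear strategies, being watched can substitute for watching. We have not determined the sharp constant for nonlinear profiles. Our error terms are not uniform in $N$ or $T$, and we have not treated noisy looks.

## Appendix

By rescaling the controls we assume $R^{ii}=I$. Unless stated otherwise, $C$ depends only on the game.

### Proof of Lemma 1

Apply Itô's formula to $V^i_t(x_t)$, substitute $u=u^*+e$, and use the Hamilton–Jacobi equation for $V^i$. The stochastic integral has mean zero because $\mathbb E\sup_t|x_t|^2<\infty$. This gives (3), where the $j$th block of $L^ix+l^i$ is $B^{j\top}\nabla V^i+R^{ij}u^{j*}+r^{ij}$. For $j=i$ this block vanishes by player $i$'s first-order condition. ∎

### Regret of Affine Profiles

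A *kernel* is a square-integrable matrix function on $\{0\le s\le t\le T\}$, extended by zero and identified with its Volterra operator. If $K$ is a kernel, so is $(I-K)^{-1}-I$. Time-dependent matrices act by multiplication, $*$ denotes the adjoint, and $[\cdot]_+$ denotes restriction to $s\le t$. Let $\Sigma_\delta=\{(t,s):0\le t-s\le\delta\}$.

For an affine profile, put $\Pi(t,s)=\Psi(t,s)\sigma$ and $D=K+P\Pi$. Thus $D$ is the kernel of $e$ with respect to $dy$. Define
$$I+M=\big(I-(a-bP)\Pi-bD\big)^{-1},\qquad X=\Pi(I+M),\qquad E=D(I+M).$$
Solving (2) shows that the profile is admissible, with state and error
$$x^\circ_t=\bar x_t+\int_0^tX(t,s)\,dW_s,\qquad e^\circ_t=\bar e_t+\int_0^tE(t,s)\,dW_s$$
for deterministic $\bar x,\bar e$. Define $g^i_t=\bar g^i_t+\int_0^tG^i(t,s)\,dW_s$ by
$$\begin{aligned}G^i&=E^i+b^{i\top}\big[E^*L^iX+X^*L^{i\top}E+E^*R^iE\big]_+,\\ \bar g^i&=\bar e^i+b^{i\top}\big(E^*(L^i\bar x+l^i+R^i\bar e)+X^*L^{i\top}\bar e\big).\end{aligned}\tag{8}$$
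Let $\iota$ embed player $i$'s control into the joint control.

**Lemma 2.** *For any deviation of player $i$ from an affine profile, let $v=\tilde u^i-u^i$, with both strategies evaluated on the realized path. Then*
$$J^i(\tilde u^i,u^{-i})-J^i(u)=\langle g^i,v\rangle+\tfrac12\|v\|^2+\big\langle Eb^iv,\ L^iXb^iv+R^i\iota v+\tfrac12R^iEb^iv\big\rangle.\tag{9}$$
*Every $v$ that is affine in $W$ arises from some deviation. Moreover, there is $d_0>0$ such that $\|D\|\le d_0$ implies:*

*(a) The last term of (9) has modulus at most $C\|D\|\|v\|^2\le\frac14\|v\|^2$.*

*(b) $\|D\|\le C\|G\|$.*

*(c) $\|(G-D)1_{\Sigma_\delta}\|\le C(\sqrt\delta+\|D\|)\|D\|$. If $D$ vanishes outside $\Sigma_\delta$, the same bound holds for $\|G-D\|+\|E-D\|$.*

**Proof.** The deviation replaces $dW$ by $dW+b^iv\,dt$ in the closed loop. The state becomes $x^\circ+Xb^iv$, and the joint error becomes $e^\circ+Eb^iv+\iota v$. Insert these in (3) and use $\iota^\top L^i=0$ and $\iota^\top l^i=0$. Since $v$ is adapted, the coefficient of $v_t$ in the linear term may be conditioned on $\mathcal F_t$, which gives $g^i_t$. This proves (9).

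If $v$ is affine in $W$ with kernel $K'$, then $dW\mapsto dy$ is $(I+M)(I+b^iK')$ plus a deterministic term. This map has a causal inverse of the same form. Hence $v$ is affine in $y$, and $u^i+v$ is an affine strategy.

Let $M_0,X_0$ be the kernels $M,X$ for $D=0$. They are bounded functions. For small $\|D\|$, the resolvent identity gives $\|M-M_0\|+\|X-X_0\|\le C\|D\|$, and (a) follows. With $E_1=D(I+M_0)$, (8) gives
$$E=E_1+O(\|D\|^2),\qquad G=E_1+\mathcal C(E_1)+O(\|D\|^2),\tag{10}$$
where $\mathcal C^i(E_1)=b^{i\top}[E_1^*L^iX_0+X_0^*L^{i\top}E_1]_+$. Since $X_0$ is bounded,
$$|\mathcal C(E_1)(t,s)|\le C\int_t^T\big(|E_1(r,t)|+|E_1(r,s)|\big)dr.\tag{11}$$

For (b), use the weighted norm $\|K\|_\beta^2=\iint e^{\beta t}|K(t,s)|^2ds\,dt$. For $s'\in\{s,t\}$, Cauchy–Schwarz gives
$$e^{\beta t}\Big(\int_t^T|E_1(r,s')|\,dr\Big)^2\le\frac1\beta\int_0^Te^{\beta r}|E_1(r,s')|^2dr.$$
Integrating in $s$ and $t$ yields $\|\mathcal C(E_1)\|_\beta\le C\beta^{-1/2}\|E_1\|_\beta$. Fix $\beta$ so that this factor is at most $\frac12$. Then $\|D\|\le C\|E_1\|\le C\|G\|+C\|D\|^2$, which gives (b) for small $d_0$.

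For (c), let $\phi(t)=\int_0^T(|D(t,r)|+|D(r,t)|)\,dr$. Then $|(E_1-D)(t,s)|\le C\phi(t)$. By (11),
$$|\mathcal C(E_1)(t,s)|\le C\big(\phi(t)+\phi(s)+\|\phi\|\big).$$
So $E_1-D$ and $\mathcal C(E_1)$ have norm at most $C\|\phi\|$, and at most $C\sqrt\delta\|\phi\|$ on $\Sigma_\delta$. By Cauchy–Schwarz, $\|\phi\|\le C\|D\|$ in general, and $\|\phi\|\le C\sqrt\delta\|D\|$ if $D$ vanishes outside $\Sigma_\delta$. Now apply (10). ∎

**Lemma 3.** *For small $\varepsilon$, every affine $\varepsilon$-equilibrium satisfies $\|D\|\le C\sqrt\varepsilon$ and $\|G^i\|^2\le2\varepsilon(1+C\sqrt\varepsilon)$ for all $i$.*

**Proof.** Let the subscript $t_0$ denote restriction of a kernel to $t_0\le s\le t\le T$. By causality, $M_{t_0}$, $X_{t_0}$, $E_{t_0}$ and $G_{t_0}$ are obtained from $D_{t_0}$ by the same formulas on $[t_0,T]$. Lemma 2(a) and (b) therefore hold on that interval with the same constants.

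Suppose $\|D_{t_0}\|\le d_0$. In (9), take $v_t=-\int_{t_0}^tG^i(t,s)\,dW_s$ for $t\ge t_0$ and $v_t=0$ earlier. The last term of (9) involves only the restricted kernels, so
$$\varepsilon\ge\big(\tfrac12-C\|D_{t_0}\|\big)\|G^i_{t_0}\|^2\ge\tfrac14\|G^i_{t_0}\|^2.\tag{12}$$
By (b), $\|D_{t_0}\|\le C\sqrt\varepsilon$, which is below $d_0/2$ for small $\varepsilon$. The function $t_0\mapsto\|D_{t_0}\|$ is continuous and vanishes at $T$, so it never reaches $d_0$. Taking $t_0=0$ here and in (12) gives both claims. ∎

### Proof of Theorem 1 and Corollary 1

Fix $i$. Suppose that for each $j\ne i$ the time axis is divided into intervals of length at most $\delta$, called *cells*. For a cell $U$ belonging to $j$, define $w_U\ge0$ by
$$\tfrac12w_U^2=\iint_{s\le t;\ s,t\in U}\big|P^i_t[j]\Psi^j(t,s)\sigma^j\big|^2ds\,dt.$$
The domain has area $|U|^2/2$. By uniform continuity,
$$\Big|w_U-\int_U\gamma^{ij}_t\,dt\Big|\le\varsigma(\delta)\,|U|,\qquad\text{where }\varsigma(\delta)\to0\text{ as }\delta\to0.\tag{13}$$
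Sums over $U$ run over the cells of all $j\neq i$.

*Part (i).* Fix $\rho$, and let $\lambda=\max_i\lambda_i\to0$. Implied constants may depend on $\rho$. Take as cells the intervals between looks, so that $\delta=2\lambda/\rho$. Under (4), $e_t=\int_0^tD(t,s)\,dy_s$. Here $D^i[j](t,s)=P^i_t[j]\Psi^j(t,s)\sigma^j$ if $s,t$ lie in the same cell of $j$, and all other entries of $D^i$ vanish. Once $\varsigma(\delta)\le\rho$, we have $w_U\le\int_U(\gamma^{ij}+\rho)\le2\lambda_i$. Therefore
$$\|D^i\|^2=\tfrac12\sum_Uw_U^2\le\lambda_i\big(\Gamma_i+(N-1)T\rho\big),\qquad n^i\le\frac{\Gamma_i+NT\rho}{2\lambda_i}.\tag{14}$$

The kernel $D$ is bounded and supported on $\Sigma_\delta$, so $D$ and $E$ have operator norm $O(\lambda)$. The mean drift of $y$ is $(I+M)\big((a-bP)\Psi(\cdot,0)x_0-b\alpha\big)$, which is bounded in $L^2$. Hence $\|\bar x\|=O(1)$ and $\|\bar e\|=O(\lambda)$. By (8) and Lemma 2(c),
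$$\|\bar e\|+\|\bar g^i\|+\|G-D\|+\|E-D\|=O(\lambda).\tag{15}$$
Minimize the lower bound that (9) and Lemma 2(a) give, and compare with the choice $v=-g^i$. This shows
$$J^i(u)-\underline J^i(u)=\tfrac12\|g^i\|^2+O(\lambda^{3/2})=\tfrac12\|D^i\|^2+O(\lambda^{3/2}).\tag{16}$$
Choose $\lambda_i=2\varepsilon/(\Gamma_i+NT\rho)$. For small $\varepsilon$, (14) and (16) show that every regret is at most $\varepsilon$ and that $n^i\le(\Gamma_i+NT\rho)^2/(4\varepsilon)$. Finally, let $\rho\to0$ slowly.

*Part (ii).* Put $\delta=\sqrt\varepsilon$. For each $j\ne i$, cut $[0,T]$ at player $i$'s looks at $j$ and at the multiples of $\delta$. The number of cells is $\nu=n^i+O(1/\delta)$. If $s<t$ lie inside one cell of $j$, then $K^i[j](t,s)=0$, so $D^i[j](t,s)=P^i_t[j]\Psi^j(t,s)\sigma^j$. By Lemmas 2(c) and 3,
$$\tfrac12\sum_Uw_U^2\le\|D^i1_{\Sigma_\delta}\|^2\le\big(\|G^i\|+C\varepsilon^{3/4}\big)^2\le2\varepsilon(1+o(1)).\tag{17}$$
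By (13), $\sum_Uw_U=\Gamma_i+o(1)$. Cauchy–Schwarz gives $(\Gamma_i+o(1))^2\le4\varepsilon\nu(1+o(1))$. Since $\varepsilon/\delta\to0$, part (ii) follows.

*Part (iii).* Here $4\varepsilon\nu\to\Gamma_i^2$. Expanding the square and using (17) gives $\sum_U(w_U-\Gamma_i/\nu)^2=o(1/\nu)$. Hence $\sum_U|w_U-\Gamma_i/\nu|\to0$. Now restrict to the cells of $j$ inside $[t_1,t_2]$. Their $w_U$ sum to $\int_{t_1}^{t_2}\gamma^{ij}+o(1)$. Their number differs from the number of looks in question by $O(1/\delta)=o(\nu)$, and the claim follows.

*Corollary 1.* Choose a subinterval on which $\gamma^{ij}$ is bounded below. Without a look at $j$ there, its cells contribute order $\delta=\sqrt\varepsilon$ to the left side of (17), which is a contradiction. ∎

### A Tracking Bound for Adaptive Looks

**Lemma 4.** *Fix $t_0<T$, $\eta>0$ and $H_0<\infty$. As $\lambda\to0$,*
$$\mathbb P\Big(\tfrac12\int_{t_0}^T|e^i_t|^2dt+\lambda^2n^i\ge\lambda\big(\Gamma_i(t_0)-\eta\big)\Big)\to1.$$
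*The convergence is uniform over sensing strategies of player $i$ and over laws $\mathbb P$ with relative entropy at most $H_0$ with respect to $\mathbb P^0$.*

**Proof.** Every event $\mathcal A$ satisfies $\mathbb P(\mathcal A)\le(H_0+\log2)/\log(1/\mathbb P^0(\mathcal A))$, so it suffices to treat $\mathbb P^0$. Add looks at every $j$ at the times $t_0,t_0+\delta,t_0+2\delta,\dots$, with $\delta=\lambda^{4/5}$. This preserves Definition 3 and changes $\lambda^2n^i$ by $o(\lambda)$. Take as cells the intervals between looks in $[t_0,T]$. Write
$$e^i=\hat e+\sum_{j\ne i}m^j,\qquad m^j_t=P^i_t[j]\big(x^j_t-\Psi^j(t,\tau^{ij}_t)x^j_{\tau^{ij}_t}\big).$$

Consider a cell $U=[\theta^j_k,\theta^j_{k+1})$, and condition on $\mathcal G^j_{\theta^j_k}$. By Definition 3, this fixes $U$ and the restrictions to $U$ of $\hat e$ and of $m^l$ for $l\ne j$. Under $\mathbb P^0$, $y^j$ is a $\mathcal G^j$-Brownian motion. So $m^j$ is conditionally a centered Gaussian process on $U$. The variable $\int_U|m^j|^2$ has conditional mean $\frac12w_U^2\le C\delta^2$ and conditional variance at most $C|U|^4$.

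These variances sum to at most $C\delta^3=o(\lambda^2)$. Chebyshev's inequality for martingales shows that, with probability tending to one,
$$\sum_j\int_{t_0}^T|m^j|^2\ge\tfrac12\sum_Uw_U^2-o(\lambda).$$

For the cross terms, let $\psi$ be $\hat e$ or $m^l$ with $l\ne j$. Set $\psi=0$ on any cell where it is not square integrable, since the claim is trivial on such paths. Then $\int_U\psi^\top m^j$ is conditionally centered Gaussian with variance at most $C\delta^2\int_U|\psi|^2$. Use the exponential supermartingale over successive cells, with parameter $\lambda^{-3/2}$. Outside an event of probability $\exp(-\lambda^{-1/4})$, it gives
$$\int_{t_0}^T\psi^\top m^j\ge-C\lambda^{1/10}\int_{t_0}^T|\psi|^2-\lambda^{5/4}.$$
Expand $|e^i|^2$ and absorb the cross terms into the squares. With probability tending to one,
$$\tfrac12\int_{t_0}^T|e^i|^2+\lambda^2n^i\ge(1-o(1))\sum_U\big(\tfrac14w_U^2+\lambda^2\big)-o(\lambda).$$
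Finally, $\frac14w_U^2+\lambda^2\ge\lambda w_U$, and $\sum_Uw_U=\Gamma_i(t_0)+o(1)$ by (13). ∎

### Proof of Theorem 2

Fix $\rho$. By (14) and (16),
$$J^i(u)-\underline J^i(u)+\lambda^2n^i\le\lambda(\Gamma_i+NT\rho)+o(\lambda).$$

For the lower bound, write $\tilde J^i=J^i(\tilde u^i,u^{-i})$. We may assume $\tilde J^i\le\underline J^i(u)+\lambda\Gamma_i$. Then (9), Lemma 2(a) and $\|g^i\|^2=O(\lambda)$ give $\|v\|^2=O(\lambda)$. In particular, the law of the deviation has bounded relative entropy.

The deviator's error is $\tilde e^i=e^{\circ i}+E^ib^iv+v$. By (15), it differs from $g^i+v$ by $O(\lambda)$ in norm. Adding (9) and (16) gives
$$\tilde J^i-\underline J^i(u)=\tfrac12\|g^i+v\|^2+O(\lambda^{3/2})=\tfrac12\|\tilde e^i\|^2+O(\lambda^{3/2}).$$
Lemma 4 with $t_0=0$ gives $\frac12\|\tilde e^i\|^2+\lambda^2\mathbb E\tilde n^i\ge\lambda\Gamma_i-o(\lambda)$. This lower bound applies to $u^i$ as well. Letting $\rho\to0$ slowly proves both claims. ∎

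### Proof of Theorem 3

Constants may now depend on $H$. Let $S_t=1+\sup_{s\le t}|x_s|$. By (5) and Gronwall's inequality, $S_T\le C(1+\sup_t|W_t|)$. Hence $\mathbb E\exp(S_T^2/C)\le C$, and the law $\mathbb P$ of the profile has bounded relative entropy. It is equivalent to $\mathbb P^0$ [21, Cor. 3.5.16], so every $\mathbb P$-martingale is a stochastic integral against $W$ [22, Thm. III.5.24]. With $f^i$ from (3), define
$$Y^i_t=\mathbb E\Big[\int_t^Tf^i\,\Big|\,\mathcal F_t\Big],\qquad dY^i=-f^i\,dt+\zeta^{i\top}dW,\qquad g^i=e^i+b^{i\top}\zeta^i.$$
Put $\Xi_i=(\int_0^T|g^i|^2)^{1/2}$. Since $|f|\le CS_t|e|\le CS_t^2$, the variables $\sup|Y|$, $\int|\zeta|^2$ and $\Xi_i$ have bounded moments of every order.

*Step 1: small regret makes $g$ small.* Let any player $i$ add $v=-g^i$ to its control until $\int_0^t|g^i|^2$ reaches $1$. The new law $\tilde{\mathbb P}$ is a Girsanov transform of $\mathbb P$. Its density and the inverse density have bounded moments of every order. The integrand in (3) becomes $f^i+v^\top e^i+\frac12|v|^2$. Also $\int_0^Tf^i=Y^i_0+\int_0^T\zeta^{i\top}dW$, and $W$ has drift $b^iv$ under $\tilde{\mathbb P}$. The cost therefore changes by
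$$\tilde{\mathbb E}\int_0^T\big(v^\top g^i+\tfrac12|v|^2\big)dt=-\tfrac12\tilde{\mathbb E}\min(\Xi_i^2,1).$$
So $\tilde{\mathbb E}\min(\Xi_i^2,1)\le2\varepsilon$. Since $\Xi_i\le\min(\Xi_i,1)(1+\Xi_i)$, Hölder's inequality gives $\|\Xi_i\|_{15/8}\le C\sqrt\varepsilon$ under $\mathbb P$.

*Step 2: small $g$ makes $e$ small near $T$.* We have $|f|\le\beta_t(|g|+|\zeta|)$ with $\beta_t=CS_t$. Let $\kappa_t=\exp\int_{t_0}^t\beta^2$, and fix $t_0$ so close to $T$ that $\mathbb E\kappa_T^{30}\le C$. This choice depends only on the game and $H$. On $[t_0,T]$, put
$$\bar Y=\kappa Y,\qquad\bar\zeta=\kappa\zeta,\qquad\bar Y_*=\sup|\bar Y|,\qquad\Theta=\int_{t_0}^T\kappa\beta|g|.$$
Cauchy–Schwarz gives $\Theta\le\kappa_T\sum_i\Xi_i$, so $\|\Theta\|_{7/4}\le C\sqrt\varepsilon$.

The process $\bar Y$ solves a backward equation with driver $\kappa f-\beta^2\bar Y$ and terminal value $0$. The Itô inequality for $|\bar Y|^{3/2}$ [23, Cor. 2.3] states that, up to a martingale increment,
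$$|\bar Y_t|^{3/2}+\tfrac38\int_t^T|\bar Y|^{-1/2}|\bar\zeta|^21_{\bar Y\ne0}\le\tfrac32\int_t^T|\bar Y|^{1/2}\big(\kappa\beta|g|+\beta|\bar\zeta|-\beta^2|\bar Y|\big).$$
Where $\bar Y\neq0$, we have $\frac32\beta|\bar Y|^{1/2}|\bar\zeta|\le\frac32\beta^2|\bar Y|^{3/2}+\frac38|\bar Y|^{-1/2}|\bar\zeta|^2$. Hence
$$|\bar Y_t|^{3/2}\le\tfrac32\,\mathbb E\big[\bar Y_*^{1/2}\Theta\,\big|\,\mathcal F_t\big].$$
Doob's inequality in $L^{7/6}$ and Hölder's inequality give $\|\bar Y_*\|_{7/4}\le C\|\Theta\|_{7/4}$.

Let $\mathcal Z=(\int_{t_0}^T|\bar\zeta|^2)^{1/2}$. Itô's formula for $|\bar Y|^2$, together with $2\beta|\bar Y||\bar\zeta|\le2\beta^2|\bar Y|^2+\frac12|\bar\zeta|^2$, gives
$$\tfrac12\mathcal Z^2\le2\bar Y_*\Theta+2\Big|\sum_i\int_{t_0}^T\bar Y^i\bar\zeta^{i\top}dW\Big|.$$
By the Burkholder–Davis–Gundy inequality, $\mathbb E\mathcal Z^{7/4}\le C\mathbb E(\bar Y_*\Theta)^{7/8}+C\mathbb E(\bar Y_*\mathcal Z)^{7/8}$. Therefore $\|\mathcal Z\|_{7/4}\le C\sqrt\varepsilon$.

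*Step 3: counting looks.* Since $|e|\le|g|+C|\zeta|$, there is $C_1$ such that $\frac12\int_{t_0}^T|e^i|^2\le C_1\varepsilon$ with probability at least $\frac34$. Apply Lemma 4 with $\eta=\Gamma_i(t_0)/2$ and $\lambda=4C_1\varepsilon/\Gamma_i(t_0)$. For small $\varepsilon$, we obtain $\lambda^2n^i\ge C_1\varepsilon$ with probability at least $\frac12$. Thus $\mathbb En^i\ge\Gamma_i(t_0)^2/(32C_1\varepsilon)$. ∎

### Proof of Theorem 4

The affine bound is Theorem 1(ii). In the rest of the proof $C$ is absolute. The symbols $O$ and $o$ refer to $h\to0$ and may depend on $T$. The profile satisfies (5) because $|p_t|\le1+\max_{t_{k+1}\le t}|\Delta_k|$.

Let the follower use any strategy, with error $e=u^{\rm F}-z-1$. By Lemma 1, $J^{\rm L}=\frac12\|p\|^2$, and $J^{\rm F}$ equals a constant plus
$$\mathcal J=\tfrac12\|e\|^2+\langle1,p\rangle+\langle z,p\rangle.$$
Since $dz=(p-e-z)\,dt+dW^{\rm L}-dW^{\rm F}$, we have $z=z^0+\Phi(p-e)$. Here $z^0$ is a centered Ornstein–Uhlenbeck process of variance at most $1$, and $\Phi$ is convolution with $\exp(-t)$, a contraction on $L^2$. Write
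$$\Delta_k=\Delta^0_k+\int_{I_k}\omega,\qquad\Delta^0_k=W^{\rm F}_{t_{k+1}}-W^{\rm F}_{t_k}+\int_{I_k}z^0,\qquad\omega=z-z^0+e.$$
Sums over $k$ are restricted to $t_{k+1}\le T-1$. Then $\sum_kh/(T-t_{k+1})\le C\log T$ and $\sum_kh/(T-t_{k+1})^2\le C$.

*Step 1: moments.* We have $z^0_{t_{k+1}}=\exp(-h)z^0_{t_k}+\nu$ and $\Delta^0_k=(1-\exp(-h))z^0_{t_k}+\nu'$, where $\nu,\nu'$ are linear in the noise on $I_k$. The variable $\xi_k$ is odd in that noise and independent of $W^{\rm F}$. Hence $\mathbb E\xi_k=\mathbb E\xi_k\nu\nu'=0$, $|\mathbb E\xi_k\nu|\le2h$ and $|\mathbb E\xi_k\nu'|\le2h^2$. Consequently,
$$\begin{gathered}\big|\mathbb E[\xi_k\Delta^0_k\mid\mathcal F_{t_k}]\big|\le2h^2,\qquad\big|\mathbb E[\xi_k\Delta^0_kz^0_{t_{k+1}}\mid\mathcal F_{t_k}]\big|\le4h^2|z^0_{t_k}|,\\ \mathbb E(\xi_k\Delta^0_k)^2\le Ch^2,\qquad\mathbb E(\xi_kz^0_{t_{k+1}})^2\le Ch.\end{gathered}\tag{18}$$

*Step 2: the leader's reaction is small.* Split $p=p'+p''$ according to $\Delta_k=\Delta^0_k+\int_{I_k}\omega$. By (18), $p'$ is a martingale plus a term that is uniformly $O(h)$. Summing variances and using Doob's inequality gives
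$$\|p'\|^2\le Ch\log T+o(h),\qquad\mathbb E\sup|p'|^2=O(h).$$
Also $\sup|p''|\le h^{1/3}\int_0^T|\omega|$ and $\|\omega\|\le\|p\|+2\|e\|$. For small $h$ it follows that $\big\|\sup|p|\big\|_2=O(\sqrt h+h^{1/3}\|e\|)$. Hence
$$\mathcal J=\tfrac12\|e\|^2+O\big((1+\|e\|)(\sqrt h+h^{1/3}\|e\|)\big).$$

For $t\in I_k$, let $m_t=W^{\rm L}_t-W^{\rm L}_{t_k}$. The prescribed strategy has $e_t=-m_t-\int_{t_k}^t(1+p)$, so $\|e\|=O(\sqrt h)$ and $\mathcal J=O(\sqrt h)$. Any strategy that does at least as well therefore has $\|e\|=O(h^{1/4})$. From now on we consider only such strategies. For them $\big\|\sup|p''|\big\|_2=O(h^{7/12})$, so for small $h$,
$$\|p\|^2\le Ch\log T,\qquad\mathbb P(\sup|p|>1)=O(h).\tag{19}$$
Since $J^{\rm L}\ge0$ under any deviation, the leader's regret is at most $Ch\log T$.

*Step 3: the reaction shifts the follower's target.* For $t\in I_k$, put $\chi_t=\chi_k$ and $\bar m_t=\mathbb E[\xi_k\mid\mathcal F_t]$. Let $v=e+\chi\bar m$. By (7),
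$$\langle1,p\rangle=\sum_k\mathbb E\,\chi_k\xi_k\Delta_k=\langle\chi\bar m,z+e\rangle.$$
On $I_k$,
$$z_t=z_{t_k}+m_t-(W^{\rm F}_t-W^{\rm F}_{t_k})+\int_{t_k}^t(p-e-z).$$
The first and third terms are orthogonal to $\chi\bar m$, and the last has norm $O(h)$. Since $\|\bar m\|=O(\sqrt h)$, completing the square gives
$$\tfrac12\|e\|^2+\langle1,p\rangle=\tfrac12\|v\|^2+\big\langle\chi\bar m,\ m-\tfrac12\bar m\big\rangle+o(h).$$
On $I_k$ the pair $(m,\bar m)$ is independent of $\chi_k$, and $\mathbb P(\chi_k=1)=1-O(h)$ by (19). The middle term is therefore $c_h+o(h)$, where $c_h$ does not depend on the follower's strategy.

*Step 4: the term $\langle z,p\rangle$.* The contributions of distinct intervals to $\Phi(\chi\bar m)$ are orthogonal, each with second moment at most $h^3$. Hence $\|\Phi(\chi\bar m)\|=O(h)$, and
$$\|z-z^0\|\le\|p\|+\|v\|+O(h).$$
Next, conditioning on $\mathcal F_{t_{k+1}}$ gives
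$$\langle z^0,p\rangle=\sum_k\pi_k\,\mathbb E\big[\chi_k\xi_k\Delta_kz^0_{t_{k+1}}\big],\qquad\pi_k=\frac{1-\exp(t_{k+1}-T)}{T-t_{k+1}}.$$
Substitute $\Delta_k=\Delta^0_k-\int_{I_k}\chi\bar m+\int_{I_k}(z-z^0+v)$. By (18), the first two parts contribute at most $Ch^2\sum_k\pi_k\le Ch\log T$. By (18) and Cauchy–Schwarz, the third contributes at most
$$C\sqrt h\,\Big(\sum_k\pi_k^2h\Big)^{1/2}\|z-z^0+v\|\le C\sqrt h\,\|z-z^0+v\|.$$
Combine these bounds with $|\langle z-z^0,p\rangle|\le\|z-z^0\|\|p\|$, with (19), and with Step 3. For small $h$,
$$\big|\mathcal J-c_h-\tfrac12\|v\|^2\big|\le C\big(h\log T+\sqrt{h\log T}\,\|v\|\big).\tag{20}$$

*Step 5: the follower's regret.* By (20), every strategy under consideration has $\mathcal J\ge c_h-Ch\log T$. For the prescribed strategy, $v=\chi\bar m-m$ up to $O(h)$ in norm. Clipping at $h^{1/3}$ gives $\|\bar m-m\|^2=o(h)$. By (19), the interval $[0,T-1-h]$ contributes $o(h)$ to $\|v\|^2$. The rest of the horizon contributes at most $Ch$. So (20) gives $\mathcal J\le c_h+Ch\log T$ for the prescribed strategy.

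Both regrets are thus at most $Ch\log T$. Taking $h=\varepsilon/(C\log T)$ gives an $\varepsilon$-equilibrium with at most $2T/h=2CT\log T/\varepsilon$ looks. ∎
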